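\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\osig}{\overline{\sigma}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\textbf{A Short Proof of the Minimax Rate for\\ Policy Learning with Weak Signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each subgroup in an experiment yields only a noisy effect estimate, a good
treatment policy has to share information across subgroups. Koch, Chou, Bibaut,
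and Kallus proved that, with $K$ subgroups and $\beta$-H\"older effects in $d$
dimensions, the minimax welfare regret is of order $K^{-\beta/(2\beta+d)}$, and
that partition, kernel, and spline policies attain it. We give a short,
self-contained proof of both bounds in their full generality. For the lower
bound, we interpolate random signs on a grid. The oracle's welfare is then
linear in the amplitude, while that of any decision rule is at most quadratic.
This requires no packing, no reduction to Hamming loss, and no lower bound on
the design mass. For the upper bound, one least-squares inequality covers all
three smoothers.
\end{abstract}

\section{Introduction}

An experiment that is split into covariate cells poses one treatment decision
per cell, and rules for making these decisions are commonly judged by their
welfare regret \citep{manski,hirano,tetenov}. If the cell effects are known to
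be similar, pooling or shrinking the estimates can improve on deciding cell by
cell \citep{stoye,ishihara}. \citet{koch} quantify this gain when there are $K$
cells, each with a bounded signal-to-noise ratio. Their main result
(Theorems~3 and~4 of their paper) is that three standard smoothers have regret
of order $K^{-\beta/(2\beta+d)}$ over a H\"older class, and that no rule does
better. The design is fixed, the noise is heteroskedastic, and the welfare
weights may be unequal.

However, their proof, the only one we know of, runs to several pages. Its lower
bound follows the classical route through disjoint bumps and Assouad's lemma
\citep{assouad,audibert,tsybakov}, which meets three obstacles in this model.
First, disjoint bumps leave gaps, so they are centered on a maximal packing of
the design and their cores are shown to carry enough welfare weight. Second,
the design assumption limits the weight of a ball but not the number of
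observations in it, so the packing is thinned to remove informative bumps.
Lastly, each policy is converted into an estimator of the bump signs, to which
a weighted, randomized form of Assouad's lemma is applied.

We avoid these steps by letting the bumps overlap. Disjointness serves to make
the \emph{regret} decompose over bumps. But regret is the oracle's welfare
minus the rule's welfare, and the \emph{welfare} of a policy is linear in the
signal, so it decomposes over any family of bumps. We can therefore use the
tent functions of a regular grid. Since they sum to one everywhere, they miss
no welfare weight and their squared norms on the design total at most $K$,
wherever the cells lie. The same calculation gives the exact minimax regret
without smoothness, which is Theorem~1 of \citet{koch}. For the upper bound, we
view all three smoothers as weighted least-squares fits. One application of
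Bessel's inequality then replaces a Gaussian regret formula and three separate
bias--variance calculations.

The ingredients have precedents. Averaging over signs and flipping one at a
time is the idea of \citet{assouad}. Bounding the best reward and the learner's
reward separately is familiar from bandit lower bounds \citep{auer}. Random
signs on overlapping windows are used by \citet[Appendix~C.2]{aronow} for a
different purpose, moment matching in variance estimation. The least-squares
inequality is a weighted form of a textbook bound
\citep[Theorem~11.1]{gyorfi}. Our main contribution is the observation that
linearity of welfare lets a partition of unity replace the packing and the
Hamming reduction. Our upper bound is a shorter arrangement of standard
arguments.

\section{Framework and Notation}

We work in the model of \citet{koch}, written directly on its rescaled axis.

\subsection{Tasks and Observations}

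Task $k\in[K]$ has a known feature $x_k\in\R^d$ and a known weight $p_k>0$,
where $\sum_k p_k=1$. Its treatment effect is $\tau_k=h_k/\sqrt n$, and its
estimate $\widehat\tau_k$ enters through $Z_k=\sqrt n\,\widehat\tau_k$.

\begin{assumption}[Weak Gaussian Signals]\label{ass:gauss}
The variables $Z_k\sim\cN(h_k,\sigma_k^2)$ are independent, with $|h_k|\le H$
and $0<\underline\sigma\le\sigma_k\le\osig$.
\end{assumption}

The data also include noise estimates $\widehat\sigma\in[0,\infty)^K$, whose
law is unrestricted. The class $\cP_K$ consists of the joint laws of
$(Z,\widehat\sigma)$ that obey Assumption~\ref{ass:gauss}. We write $\Phi$ for
the standard normal distribution function, $t^+=\max\{t,0\}$, and $B(x,r)$ for
a closed Euclidean ball.

\subsection{Decision Rules and Regret}

A \emph{decision rule} $\pi$ is a measurable function of $(Z,\widehat\sigma)$
with values in $[0,1]^K$, whose coordinates are treatment probabilities. It may
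depend on the features and weights. Its regret under $P\in\cP_K$, scaled by
$\sqrt n$, is
\begin{equation}\label{eq:regret}
  R_K(P,\pi)=
  \underbrace{\sum_k p_kh_k^+}_{\text{oracle's welfare}}
  -\underbrace{\sum_k p_kh_k\,\E_P[\pi_k(Z,\widehat\sigma)]}_{\text{rule's welfare}}.
\end{equation}

\section{Policy Learning under Random Signs}

Both of our lower bounds come from averaging the two terms of
\eqref{eq:regret} separately over a random signal.

\subsection{What the Oracle and a Rule Can Earn}

\begin{proposition}[Random Signs]\label{pro:signs}
Let $(v_j)_{j\in J}$ be a finite, nonempty family of vectors in $[0,\infty)^K$.
Let $h=\sum_j\varepsilon_jv_j$, where the $\varepsilon_j$ are independent and
uniform on $\{-1,1\}$, and let $Z\mid\varepsilon\sim\cN(h,\osig^2I_K)$. For
every $k$ and every measurable $f:\R^K\to[0,1]$,
\[
  \E[h_k^+]\ge\frac12\max_j v_{jk},
  \qquad
  \E[h_kf(Z)]\le\sum_j v_{jk}
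  \left\{\Phi\!\left(\frac{\|v_j\|_2}{\osig}\right)-\frac12\right\}.
\]
\end{proposition}

Appendix~\ref{app:signs} contains the proof. The supports of the $v_j$ may
overlap arbitrarily. Whenever we apply the proposition, we choose laws under
which $\widehat\sigma$ is the constant $(\osig,\ldots,\osig)$. Each $\pi_k$ is
then a function of $Z$ alone and can serve as $f$.

\subsection{Without Smoothness, Regret Does Not Vanish}

\begin{theorem}[Unrestricted Signals; Koch et al., Theorem 1]\label{thm:free}
Under Assumption~\ref{ass:gauss},
\[
  \inf_\pi\sup_{P\in\cP_K}R_K(P,\pi)
  =\max_\Pi\inf_\pi\int R_K(P,\pi)\,\Pi(dP)
  =\max_{0\le t\le H}t\,\Phi(-t/\osig),
\]
where $\Pi$ ranges over Borel priors on $\cP_K$. The rule
$\pi_k=\ind{Z_k>0}$ is minimax, and it is Bayes for a least-favorable prior.
\end{theorem}

Appendix~\ref{app:free} derives this from Proposition~\ref{pro:signs} by giving
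each task its own sign. For the scalar problem, see \citet{hirano} and
\citet{tetenov}.

\section{Policy Learning with Smooth Signals}

We turn to the main result, in which nearby tasks have similar effects. Let
$Q_K=\sum_kp_k\delta_{x_k}$.

\begin{assumption}[H\"older Signal]\label{ass:holder}
We have $h_k=g(x_k)$ for some $g\in\cH_d(\beta,L,H)$. Here $\beta\in(0,1]$ and
$L,H>0$, and $\cH_d(\beta,L,H)$ is the set of functions $g:\R^d\to[-H,H]$ with
$|g(x)-g(y)|\le L\|x-y\|_2^\beta$ for all $x,y$.
\end{assumption}

\begin{assumption}[Quasi-Uniform Design]\label{ass:design}
For constants $0<c\le C$ and $a_0,r_0>0$, the bounds
$cr^d\le Q_K(B(x_k,r))\le Cr^d$ hold whenever $k\in[K]$ and
$r\in[a_0K^{-1/d},r_0]$.
\end{assumption}

The rate and the resolution that attains it are
\[
  \psi_K=L^{\frac{d}{2\beta+d}}\,\osig^{\frac{2\beta}{2\beta+d}}
         K^{-\frac{\beta}{2\beta+d}},
  \qquad
  r_K^*=\left(\frac{d\,\osig}{2\beta L\sqrt K}\right)^{\frac{2}{2\beta+d}}.
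\]
Since $r_K^*\to0$ and $K^{1/d}r_K^*\to\infty$, we have
$r_K^*\in[a_0K^{-1/d},r_0]$ for all large $K$. Substituting $r=r_K^*$ gives
\begin{equation}\label{eq:balance}
  Lr^\beta=\Big(\frac{d}{2\beta}\Big)^{\frac{2\beta}{2\beta+d}}\psi_K,
  \qquad
  \frac{\osig}{\sqrt{Kr^d}}
  =\Big(\frac{d}{2\beta}\Big)^{-\frac{d}{2\beta+d}}\psi_K.
\end{equation}

\subsection{Smoothers as Least-Squares Fits}

\begin{definition}[Smoothing Policies]\label{def:smoothers}
For a resolution $r>0$ and $T\in\{\mathrm P,\mathrm K,\mathrm S\}$, the policy
$\pi^T_r$ treats task $k$ if and only if $\widehat g(x_k)>0$, where
$\widehat g$ is as follows.
\begin{itemize}
\item[$(\mathrm P)$] \emph{Partition pooling.} Fix a finite partition of the
feature space into cells of diameter at most $r$ and $Q_K$-mass at least
$c_{\mathrm P}r^d$, where $c_{\mathrm P}>0$. On each cell, $\widehat g$ is the
$p$-weighted average of the observations in that cell.
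\item[$(\mathrm K)$] \emph{Kernel smoothing.} Fix a bounded
$\sK:\R^d\to[0,\infty)$ that vanishes outside $B(0,1)$ and is continuous and
positive at $0$. Then $\widehat g(x_k)$ is the average of the $Z_j$ with
weights proportional to $\sK((x_j-x_k)/r)$.
\item[$(\mathrm S)$] \emph{Spline regression.} The features lie in $[0,1]^d$.
Fix $q\asymp r^{-d}$ tensor-product B-splines of a fixed degree, with knot
spacing of order $r$, normalized to be nonnegative and sum to one. Then
$\widehat g$ is a $p$-weighted least-squares fit in their span.
\end{itemize}
\end{definition}

This covers every policy in Theorem~3 of \citet{koch}. Smoothers $\mathrm P$
and $\mathrm S$ are least-squares fits with weights $p$. Smoother $\mathrm K$
is, at each task, the least-squares fit of a constant with kernel weights.

\begin{proposition}[Least-Squares Tradeoff]\label{pro:ls}
Let Assumption~\ref{ass:gauss} hold. Given $I\subseteq[K]$ and positive weights
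$(\alpha_j)_{j\in I}$, equip $\R^I$ with
$\langle u,v\rangle_\alpha=\sum_{j\in I}\alpha_ju_jv_j$, and restrict $Z$ and
$h$ to $I$. Let $\widehat h$ be the orthogonal projection of $Z$ onto a
subspace $V$. Then, for every $u\in V$,
\[
  \E\|\widehat h-u\|_\alpha^2
  \le\|h-u\|_\alpha^2+\osig^2\dim(V)\max_j\alpha_j.
\]
\end{proposition}

Appendix~\ref{app:ls} contains the proof. For each smoother, some $u\in V$ is
within a multiple of $Lr^\beta$ of the signal, and $\dim(V)\max_j\alpha_j$ is
at most a multiple of $1/(Kr^d)$. This gives the upper bound.

\begin{theorem}[Upper Bound; Koch et al., Theorem 3]\label{thm:upper}
Let Assumptions~\ref{ass:gauss}--\ref{ass:design} hold. For
$r\in[a_0K^{-1/d},r_0]$ and $T\in\{\mathrm P,\mathrm K,\mathrm S\}$,
\[
  R_K(P,\pi_r^T)\le C_1\left\{Lr^\beta+\frac{\osig}{\sqrt{Kr^d}}\right\},
\]
where $C_1$ depends only on $d$, the kernel, and the constants in
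Assumption~\ref{ass:design} and Definition~\ref{def:smoothers}. For $r=r_K^*$,
the regret is at most $C_2\psi_K$, where $C_2$ depends only on
$(C_1,\beta,d)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. It starts from the usual bound of
a plug-in rule's excess risk by its $L^1$ error \citep[Theorem~2.2]{devroye},
which \citet{koch} also record. The bounds on the weights and the choice of
spline approximant are the same as theirs.

\subsection{No Rule Improves on Linear Smoothing}

Let $R_K^*=\inf_\pi\sup_PR_K(P,\pi)$, where the supremum runs over the laws in
$\cP_K$ that satisfy Assumption~\ref{ass:holder}. Let
$m_K(r)=\max_kQ_K(B(x_k,r))$.

\begin{theorem}[Lower Bound; contains Koch et al., Theorem 4]\label{thm:lower}
For every $K$, all features and weights, and every $r>0$,
\begin{equation}\label{eq:lower}
  R_K^*\ge\frac{1}{2^{d+2}}
  \min\left\{H,\ \frac{Lr^\beta}{4d},\
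  \frac{\osig}{2^{d+1}\sqrt{K\,m_K(r)}}\right\}.
\end{equation}
Consequently, under Assumption~\ref{ass:design}, for all
$r\in[a_0K^{-1/d},r_0]$,
\[
  R_K^*\ge c_1\min\left\{H,\ Lr^\beta,\ \frac{\osig}{\sqrt{Kr^d}}\right\},
\]
and $R_K^*\ge c_2\psi_K$ for all large $K$. Here $c_1>0$ depends only on
$(C,d)$, and $c_2>0$ only on $(C,d,\beta)$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. We place independent values
$\pm a$ on a grid of mesh proportional to $r$ and interpolate. On average, the
oracle earns at least $a/2^{d+1}$, while a rule earns at most
$a^2\sqrt{Km_K(r)}/(2\osig)$. For small $a$, the second quantity is at most
half of the first.

Theorem~\ref{thm:lower} is somewhat stronger than the original, which is stated
for large $K$ and $r\in[2a_0K^{-1/d},r_0/2]$, and whose proof uses both
inequalities in Assumption~\ref{ass:design}. We use only the upper one, at the
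single radius $r$.

\section{Conclusion}

The minimax rate for smooth, weak signals follows from a comparison of two
Gaussian densities and from Bessel's inequality. Bounding the oracle's welfare
and the rule's welfare separately removes the need to tailor the hard signals
to the design, and it yields a lower bound for every design. We have not
revisited the separate results of \citet{koch} on value estimation, sharp
tradeoff constants, and cross-validation, and our proofs do not use them.

\subsection*{AI Use Statement}

This note, including its proofs, was produced by an AI system.

\clearpage
\appendix
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section{Mathematical Proofs}

\subsection{Proof of Proposition~\ref{pro:signs}}\label{app:signs}

For each $j$ we have $h_k^+\ge h_k\ind{\varepsilon_j=1}$, and the right side
has mean $v_{jk}/2$. This is the first bound.

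For the second, write $\E[h_kf(Z)]=\sum_jv_{jk}\E[\varepsilon_jf(Z)]$. Fix $j$
and condition on the other signs. Put $y=\sum_{i\ne j}\varepsilon_iv_i$, and
let $\varphi_\pm$ be the densities of $\cN(y\pm v_j,\osig^2I_K)$. We have
$\varphi_+>\varphi_-$ exactly on $S=\{z:\langle z-y,v_j\rangle>0\}$. Since
$0\le f\le1$, the conditional mean of $\varepsilon_jf(Z)$ is
\[
  \frac12\int f\,(\varphi_+-\varphi_-)
  \le\frac12\int_S(\varphi_+-\varphi_-)
  =\Phi\!\left(\frac{\|v_j\|_2}{\osig}\right)-\frac12.
\]
Average over the other signs, multiply by $v_{jk}\ge0$, and sum over $j$.
\done

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Let $t\in[0,H]$ maximize $t\Phi(-t/\osig)$, and call the maximum $\gamma$.
Under any $P\in\cP_K$, the rule $\ind{Z_k>0}$ has regret
$\sum_kp_k|h_k|\Phi(-|h_k|/\sigma_k)\le\gamma$. Hence the minimax regret and
the Bayes regret of every prior are at most $\gamma$.

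Now apply Proposition~\ref{pro:signs} with $J=[K]$ and $v_j$ equal to $t$ times
the $j$th coordinate vector. Under the resulting prior on $\cP_K$, every rule
has average regret at least
\[
  \frac t2-t\left\{\Phi(t/\osig)-\frac12\right\}=\gamma.
\]
So the three quantities coincide, this prior is least favorable, and
$\ind{Z_k>0}$ is both minimax and Bayes for it. \done

\subsection{Proof of Proposition~\ref{pro:ls}}\label{app:ls}

Let $(e_i)$ be an orthonormal basis of $V$. Since $u\in V$, we have
$\|\widehat h-u\|_\alpha^2=\sum_i\langle Z-u,e_i\rangle_\alpha^2$. The variable
$\langle Z-u,e_i\rangle_\alpha$ has mean $\langle h-u,e_i\rangle_\alpha$ and
variance
\[
  \sum_j\alpha_j^2e_{ij}^2\sigma_j^2
  \le\osig^2\Big(\max_j\alpha_j\Big)\|e_i\|_\alpha^2
  =\osig^2\max_j\alpha_j.
\]
By Bessel's inequality, the squared means sum to at most
$\|h-u\|_\alpha^2$. \done

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

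A wrong decision on task $k$ costs $|h_k|$, and it can occur only if
$|\widehat g(x_k)-h_k|\ge|h_k|$. Thus
\begin{equation}\label{eq:l1}
  R_K(P,\pi_r^T)\le\sum_kp_k\,\E|\widehat g(x_k)-h_k|.
\end{equation}
Assumption~\ref{ass:design} at radius $a_0K^{-1/d}$ gives $\max_kp_k\le A/K$,
where $A=Ca_0^d$.

\paragraph{Partitions and Splines.}
In both cases, $\widehat h=(\widehat g(x_k))_k$ is the $p$-weighted
least-squares fit on nonnegative functions $b_1,\ldots,b_q$ that sum to one:
the cell indicators or the B-splines. For a constant $D\ge1$, each set
$\{b_i>0\}$ has diameter at most $Dr$, and $q\le Dr^{-d}$. (For partitions,
$qc_{\mathrm P}r^d\le1$.) Choose $y_i\in\{b_i>0\}$ and set
$u_k=\sum_ig(y_i)b_i(x_k)$. Then
\[
  |h_k-u_k|\le\sum_ib_i(x_k)\,|g(x_k)-g(y_i)|\le DLr^\beta.
\]
By \eqref{eq:l1}, Jensen's inequality, the triangle inequality, and
Proposition~\ref{pro:ls} with $\alpha=p$,
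\[
  R_K(P,\pi_r^T)
  \le\|h-u\|_p+\big(\E\|\widehat h-u\|_p^2\big)^{1/2}
  \le2DLr^\beta+\osig\sqrt{\frac{AD}{Kr^d}},
\]
where $\|\cdot\|_p$ is the norm of $\langle\cdot,\cdot\rangle_p$.

\paragraph{Kernels.}
Fix $k$. For every $0<s\le r_0$, the ball $B(x_k,s)$ contains at least
$cKs^d/A$ tasks. For $s\ge a_0K^{-1/d}$, this follows on dividing its mass by
$A/K$. For smaller $s$, it holds because $cKs^d/A\le c/C\le1$ and the ball
contains $x_k$.

Choose $\kappa>0$ and $\rho\in(0,1]$ with $\sK\ge\kappa$ on $B(0,\rho)$. By the
count at $s=\rho r$, the normalized kernel weights $\alpha_j$ at $x_k$ are at
most $A'/(Kr^d)$, where $A'=A\|\sK\|_\infty/(\kappa c\rho^d)$. On
$I=\{j:\alpha_j>0\}$ we have $|h_j-h_k|\le Lr^\beta$.
Proposition~\ref{pro:ls}, with $V$ the constant vectors and $u\equiv h_k$,
gives
\[
  \E|\widehat g(x_k)-h_k|^2\le L^2r^{2\beta}+\frac{A'\osig^2}{Kr^d}.
\]
Take square roots and insert the result into \eqref{eq:l1}.

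\medskip
In all three cases, the claim for $r_K^*$ follows from \eqref{eq:balance}.
\done

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $a$ be the minimum in \eqref{eq:lower}, and let $\ell=r/(2\sqrt d)$. The
tent functions
\[
  b_j(x)=\prod_{i=1}^d\big(1-|x^{(i)}/\ell-j_i|\big)^+,
  \qquad j\in\mathbb Z^d,
\]
sum to one, and at most $2^d$ of them are nonzero at any point. Each set
$\{b_j>0\}$ is a cube of diameter $r$. Let $J$ be the finite set of $j$ whose
cube contains a task. With independent uniform signs $\varepsilon_j$, put
\[
  g=a\sum_{j\in J}\varepsilon_jb_j.
\]

\paragraph{Smoothness.}
We have $|g|\le a\le H$. As a function of any one coordinate, $g$ is continuous
and affine between consecutive multiples of $\ell$, so its slope is at most
$2a/\ell$ in absolute value. Using $\|x-y\|_1\le\sqrt d\,\|x-y\|_2$ and
$\min\{1,t\}\le t^\beta$,
\[
  |g(x)-g(y)|\le2a\min\left\{1,\frac{\|x-y\|_1}{\ell}\right\}
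  \le4da\left(\frac{\|x-y\|_2}{r}\right)^\beta
  \le L\|x-y\|_2^\beta.
\]
Hence $g\in\cH_d(\beta,L,H)$ for every choice of signs.

\paragraph{Welfare.}
Apply Proposition~\ref{pro:signs} with $v_{jk}=ab_j(x_k)$, so that
$h_k=g(x_k)$. Since $\max_{j\in J}b_j(x_k)\ge2^{-d}$ for every $k$, the
oracle's average welfare is at least $a/2^{d+1}$.

For $j\in J$, let $\mu_j=\sum_kp_kb_j(x_k)$ and $N_j=\sum_kb_j(x_k)^2$. Because
the tents sum to one, $\sum_j\mu_j=1$ and $\sum_jN_j\le K$. Also
$\mu_j\le m_K(r)$, because the cube $\{b_j>0\}$ lies in $B(x_k,r)$ for any task
$x_k$ that it contains. Now $\|v_j\|_2=a\sqrt{N_j}$, and
$\Phi(t)-\frac12\le t/2$ for $t\ge0$. So the average welfare of any rule
satisfies
\[
  \sum_kp_k\E[h_k\pi_k]
  \le\frac{a^2}{2\osig}\sum_j\mu_j\sqrt{N_j}
  \le\frac{a^2}{2\osig}\Big(\sum_j\mu_jN_j\Big)^{1/2}
  \le\frac{a^2}{2\osig}\sqrt{K\,m_K(r)}
  \le\frac{a}{2^{d+2}},
\]
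where the second step is Jensen's inequality and the last uses the choice of
$a$.

Subtracting, every rule has average regret at least $a/2^{d+2}$, and so has at
least this regret for some choice of signs. This proves \eqref{eq:lower}. Under
Assumption~\ref{ass:design}, $m_K(r)\le Cr^d$, which gives the second claim.
The third follows by taking $r=r_K^*$ and using \eqref{eq:balance}, since
$\psi_K\le H$ for large $K$. \done

\end{document}
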